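# Exact tracking outside a small set with arbitrarily small effort for the wave equation

Claude

*Autonomous unpublished manuscript*

**Abstract** A minimum effort problem for the undamped wave equation is studied in which the state has to coincide with a given $C^2$ function outside a set of small measure. For the unit cube in dimension $d\ge2$ and a free initial state it is proven that the infimum of the $L^\infty$–control costs is zero. The controls are continuous and the states belong to $C^{1,\vartheta}$ for every $\vartheta<1$. The result is false for $C^{1,1}$ states, and it is false for $d=1$. Further, on every bounded domain in dimension $d\ge 2$, a $C^2$ state and a continuous control can be prescribed independently of each other outside a set of small measure. As a consequence, the bang-bang principle fails for suitable desired states, even with a continuous tracking error which is nonzero almost everywhere.

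**Keywords** Optimal control · wave equation · minimum effort · bang-bang principle · Nikodym sets

## 1 Introduction

This paper is concerned with the force which is needed to make a wave follow a given trajectory. For a bounded domain $\Omega\subset\mathbb R^d$ and $T>0$ we write $Q=(0,T)\times\Omega$, $\Sigma=(0,T)\times\partial\Omega$ and $\Box=\partial_t^2-\Delta$. The state equation is

$$\Box y=u\ \text{ in }Q,\qquad (y,\partial_ty)(0)=y_0\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Sigma. \tag{1.1}$$

Given a desired state $z$ and $\varepsilon>0$ we study the problem

$$\inf_{y_0,\,u}\ \|u\|_{L^\infty(Q)}\quad\text{s.t. (1.1) and}\quad |\{y\ne z\}|\le\varepsilon. \tag{$P_\varepsilon$}$$

It is a companion to the problem

$$\min_{u}\ \tfrac12\|y-z\|_{L^2(Q)}^2+\tfrac\alpha2\|u\|_{L^\infty(Q)}^2\quad\text{s.t. (1.1)} \tag{$P_1$}$$

with given $y_0$ and $\alpha>0$, which was introduced by Kröner and Kunisch [11].

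One expects that $u=\Box z$ almost everywhere on $\{y=z\}$, so that the value of $(P_\varepsilon)$ is close to $\|\Box z\|_{L^\infty(Q)}$ or larger. This expectation is the *locality property*

$$\Box w=0\quad\text{a.e. on }\{w=0\}. \tag{1.2}$$

Applied to the adjoint state, (1.2) is also the usual argument for the bang-bang principle. We show that for $d\ge2$ it fails for functions of every Hölder class below $C^{1,1}$, even if $\Box w$ is continuous. On the unit cube the value of $(P_\varepsilon)$ is zero for every $z\in C^2(\bar Q)$ and every $\varepsilon>0$.

Minimum effort problems for elliptic equations are treated by Clason, Ito, and Kunisch [3]. Problem $(P_1)$ is solved in [11] by regularization and a semi-smooth Newton method, and a nearly bang-bang control is computed for $d=1$. Gugat and Leugering [8] show that bang-bang boundary controls need not exist when a string is steered to a terminal state.

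For functions in $W^{2,1}_{\rm loc}$, locality follows from Stampacchia's lemma. Answering a question of Brezis, Ambrosio, Ponce, and Rodiac [2] prove it for the Laplacian whenever $\Delta w$ is integrable. Raita [16] treats elliptic operators of any order. Alberti's Lusin type theorem [1] shows that locality fails for the divergence, which is underdetermined. The wave equation is determined and well posed, but it does not provide second derivatives. We know of no published answer for it when $d\geq2$.

Our statements are modelled on Alberti's theorem and on Menshov's correction theorem [13], and the proof is an iteration in the spirit of Nash [14]. In each step the current error is cancelled by beams which are concentrated on thin characteristic layers. A beam disperses after a short distance and would then spoil the gain. Therefore it is led into a small set of the type constructed by Nikodym [15] and Falconer [6], where a weak force absorbs it. Many beams overlap there, and random phases keep the total force small. Placing wave packets on Besicovitch configurations is an idea of Fefferman [7], applied to waves by Wolff, see [17].

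The restriction $d\ge2$ cannot be removed, see Lemma 3.1. No attempt is made to obtain reasonable constants.

Section 2 fixes the notation and Section 3 states the results. In Section 4 we construct a Nikodym tiling, in Section 5 a single beam, and in Section 6 the correction scheme. Section 7 completes the proofs, and an elementary geometric lemma is proven in the appendix.

## 2 Preliminaries

For $y_0\in H_0^1(\Omega)\times L^2(\Omega)$ and $u\in L^2(Q)$, equation (1.1) has a unique solution in $C([0,T];H_0^1(\Omega))\cap C^1([0,T];L^2(\Omega))$, see [12]. We set

$$C^{2-}=\bigcap_{0<\vartheta<1}C^{1,\vartheta}.$$

Lebesgue measure is denoted by $|\cdot|$. The letter $C$ stands for absolute constants.

**Frames.** In Sections 5 and 6 we work in $\mathbb R^3$ with

$$\Box=\partial_\xi\partial_\eta-\partial_s^2 .$$

This is the wave operator on functions of $\xi=(t+x_1)/2$, $\eta=(t-x_1)/2$, $s=x_2$. A *frame* is a system of affine coordinates on $\mathbb R^3$ in which $\Box$ has this form. If $(\xi,\eta,s)$ is a frame and $a\in\mathbb R$, then so is

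$$(\xi',\eta',s')=\Big(\eta,\ \ \xi-\tfrac a2s+\tfrac{a^2}4\eta,\ \ s-a\eta\Big). \tag{2.1}$$

This change of coordinates preserves volume.

**Combs.** Fix $\varphi\in C_c^\infty(0,1)$ with $\varphi\ge0$ and integral one. For $0<\nu\le1$ let $\theta_\nu$ be the 1-periodic function which equals $1-\nu^{-1}\varphi(\cdot/\nu)$ on $[0,1]$. It has mean zero and equals one outside the *teeth* $\mathcal T_\nu=\mathbb Z+(0,\nu)$. Its Fourier coefficients satisfy

$$\sum_{l}|l|^i|\hat\theta_\nu(l)|\le C\nu^{-i-1},\qquad 0\le i\le 4. \tag{2.2}$$

Let $\Theta_\nu$ and $q_\nu$ be the periodic functions of mean zero with $\Theta_\nu'=-q_\nu''=\theta_\nu$. Then $|q_\nu|+|q_\nu'|\le C$. We put $q_{r,\nu}(s)=r^2q_\nu(s/r)$.

**Two standard facts.** If $X_1,\dots,X_M$ are independent real random variables with mean zero and $|X_i|\le b$, then Hoeffding's inequality [9] gives

$$\mathbb P\Big(\Big|\sum X_i\Big|>b\sqrt M\,x\Big)\le2e^{-x^2/2},\qquad x>0. \tag{2.3}$$

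If $E\subset\mathbb R^k$ is a periodic measurable set of density $\delta$ and $\Phi:\mathbb R^{1+d}\to\mathbb R^k$ is linear and onto, then

$$|Q\cap\{n\Phi\in E\}|\to\delta|Q|\qquad(n\to\infty). \tag{2.4}$$

## 3 The exact tracking problem

We begin with the cases in which the expected formula for the control is valid.

**Lemma 3.1** *Let $z\in C^2(\bar Q)$ and let $y$ solve (1.1) with $u\in L^2(Q)$. If $d=1$ or $y\in W^{2,1}_{\rm loc}(Q)$, then $u=\Box z$ a.e. on $\{y=z\}$.*

*Proof* The gradient of a function in $W^{1,1}_{\rm loc}$ vanishes a.e. on its zero set [5, Theorem 4.4]. If $w=y-z\in W^{2,1}_{\rm loc}$, we apply this twice. If $d=1$, then $\partial_\eta w=0$ a.e. on $\{w=0\}$. On almost every line in the direction $\partial_\xi$, the function $\partial_\eta w$ is absolutely continuous with derivative $\Box w$. Hence $\Box w=0$ a.e. on $\{\partial_\eta w=0\}$. ∎

The main theorem shows that both hypotheses are sharp.

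**Theorem 3.1** *Let $d\ge2$, $\Omega=(0,1)^d$, $z\in C^2(\bar Q)$ and $\varepsilon>0$. There are a smooth initial state $y_0$ and a control $u\in C(\bar Q)$ such that the solution of (1.1) satisfies*

$$\|u\|_{L^\infty(Q)}\le\varepsilon,\qquad y\in C^{2-}(\bar Q),\qquad |\{y\ne z\}|\le\varepsilon .$$

*Moreover, $y_0$ can be reached from rest, in a sufficiently long time, by a control bounded by $\varepsilon$.*

*Remark 3.1* The initial state cannot be prescribed in Theorem 3.1, since for fixed $y_0$ small controls give states close to the uncontrolled one. The next theorem leaves initial and boundary values unchanged. In return the force is large on the exceptional set.

**Theorem 3.2** *Let $d\ge2$, let $\Omega$ be any bounded domain, $f\in C(\bar Q)$ and $0<\varepsilon<1$. There is $w\in C^{2-}$ with compact support in $Q$ such that $\Box w$ is continuous,*

$$\|w\|_{C^1}\le\varepsilon,\qquad \|\Box w\|_{L^\infty}\le C\varepsilon^{-1}\|f\|_{L^\infty},$$

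*and $w=0$ and $\Box w=f$ outside a subset of $Q$ of measure at most $\varepsilon|Q|$.*

If $z\in C^2(\bar Q)$ is a state and $\phi\in C(\bar Q)$ is arbitrary, we may take $f=\phi-\Box z$. Outside a small set, the state $z+w$ then equals $z$ while its control equals $\phi$.

**Corollary 3.1** *Let $d\ge2$, let $\Omega$ be a bounded domain, $y_0\in H^1_0(\Omega)\times L^2(\Omega)$, $\alpha,\varepsilon>0$, and let $\phi:Q\to[-1,1]$ be measurable. There is $z\in L^2(Q)$ for which $(P_1)$ has a unique solution $(y^*,u^*)$ with the following properties:*

1. *The adjoint state belongs to $C^{2-}$.*
2. *The error $z-y^*$ is continuous and nonzero almost everywhere.*
3. *$c=\|u^*\|_{L^\infty(Q)}>0$, and $u^*=c\phi$ outside a set of measure at most $\varepsilon$.*

*Remark 3.2* For $\Omega=(0,1)^2$ and $y_0=0$ this desired state is continuous. Indeed, after odd reflection $y^*$ is the convolution of a bounded function with a locally integrable kernel. Nothing is claimed about $(P_1)$ for smooth $z$, or about (1.2) for Hölder continuous $\Box w$.

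## 4 A Nikodym tiling

A *cell* with half-length $\beta$, half-width $\rho$ and slope $a$ is a parallelogram

$$P=\{(\tau,\sigma):\ |\tau-\tau_P|<\beta,\ \ |\sigma-\sigma_P-a(\tau-\tau_P)|<\rho\}.$$

Its *extension* $P^L$ is obtained by replacing $\beta$ with $L\beta$, and $P^\infty$ is the full strip. The proof of the first lemma is given in the appendix.

**Lemma 4.1** *Let $0<\mu\le1/4$, and let $R\ge\mu^{-3}$ and $\Lambda\ge1$ be integers. Divide the $\tau$-interval of a cell $P$ into $R$ equal parts. Then $P$ contains finitely many disjoint cells $P_i$ with the following properties.*

1. *The $\tau$-interval of each $P_i$ is one of the parts. Over each part, the $P_i$ fill the fraction $\mu^2/4$ of $P$. Their width is $2^{-R^3}\mu^2/(16R\Lambda)$ times that of $P$.*
2. *$P_i^\infty\subset P^\infty$ over the $\tau$-interval of $P^\Lambda$.*
3. *$\big|P\cap\bigcup_i(P_i^\infty\setminus P_i)\big|\le14\mu\sum_i|P_i|$.*

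The point of the next proposition is that $L$ is a very high power of the logarithm of the smallest scale.

**Proposition 4.1** *Let $\mu^{-1}$ be a sufficiently large integer, $J=501$, $R=\mu^{-3\cdot4^J}$ and $L=R^{500}$. The square $D=(-1,1)^2$ contains a finite family of disjoint cells such that:*

1. *$P^L\subset D$, $\ |a_P|\le1$, and $e^{-R^5}\le\rho_P\le\beta_P$.*
2. *The sets $D\setminus\bigcup P$ and $\bigcup(P^L\setminus P)$ have measure at most $C\mu$.*
3. *Every point lies in at most $e^{R^4}$ of the sets $P^L$.*
4. *There are smooth functions $\chi_P(\tau)\in[0,1]$, equal to one for $|\tau-\tau_P|\le\beta_P$ and supported in $|\tau-\tau_P|<L\beta_P$, with*
$$|\chi_P'|\le C/(L\beta_P),\qquad|\chi_P''|\le C/\rho_P^2,$$
*such that every point lies in at most $LR^4$ of the sets $P^L\cap\{\chi_P'\ne0\}$.*

*Proof* **Step 1: a block.** Starting from $D$, apply Lemma 4.1 successively $J$ times to all cells, with $\Lambda=2R^J$ and with $\mu_i=\mu^{4^{J-i+1}}$ at level $i$. The cells of level $i$ have total area $\mathcal A_i=4\prod_{l\le i}(\mu_l^2/4)$. Since $\mu_i\le\mu^4\prod_{l>i}\mu_l^2$, we have for small $\mu$

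$$\mu_i\mathcal A_i\le4^J\mu^4\mathcal A_J,\qquad \mathcal A_J\ge4R^{-8/9}.$$

The *block* consists of the cells of level $J$ which do not lie over the first or last part of level one. Their area is at least $\mathcal A_J/2$. They have the same half-length $\beta=R^{-J}$ and the same half-width $\rho\in[e^{-JR^3},\beta]$, so there are at most $e^{2JR^3}$ of them.

Over $|\tau|<1$ the strip of a cell lies in the strips of all its ancestors. Hence $|a_P|\le1$ and, as $L\beta=1/R$, also $P^L\subset D$. For a point of $P^L\setminus P$, consider the first level at which it does not belong to the ancestor of $P$. The point lies in the exceptional set of Lemma 4.1(3) for this level. Therefore

$$\Big|\bigcup(P^L\setminus P)\Big|\le\sum_{i=1}^J14\mu_i\mathcal A_i\le\mu\Big|\bigcup P\Big|. \tag{4.1}$$

**Step 2: the functions $\chi_P$.** We count intersections as in Córdoba [4]. Fix a cell $P$ of the block, and divide $(\tau_P+\beta,\tau_P+L\beta)$ into intervals $I$ of equal length between $\rho/2$ and $\rho$. Let $n(I)$ be the number of cells $\tilde P$ of the block for which $\tilde P^L$ meets $P^L$ over $I$.

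Let $\ell(\tau)$ be the difference of the centre lines of $P$ and $\tilde P$. If $\tilde P$ is counted in $n(I)$, then $|\ell|\le4\rho$ on $I$. If in addition $\delta=|\ell(\tau_{\tilde P})|\ge4\rho$, then $|\ell'|\ge\delta/(2L\beta)$. Thus the intervals in which $\tilde P$ is counted have total length at most $CL\beta\rho/(\rho+\delta)$.

At most $2L+1$ values of $\tau_{\tilde P}$ occur. For each value the centres $\sigma_{\tilde P}$ are $2\rho$-separated, because the cells are disjoint. It follows that

$$\sum_I|I|\,n(I)\le CL^2\beta\log(1/\rho).$$

So at least half of the intervals satisfy $n(I)\le CL\log(1/\rho)\le LR^4$. We let $-\chi_P'$ be a sum of equal bump functions on these intervals, with total integral one, and proceed in the same way to the left of $P$. This gives (4) within the block.

**Step 3: exhaustion.** Divide $D$ into $\lfloor e^{R^4}\rfloor^2$ equal squares, and call a square *free* if it meets no $P^L$. The squares which meet the boundary of some $P^L$ have total area at most $Ce^{2JR^3-R^4}\le\mu|\bigcup P|$. By (4.1), the part of $D$ covered neither by cells nor by free squares has area at most $2\mu|\bigcup P|$.

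Put a scaled copy of the block into each free square, and continue for $R$ generations in all. The area lost in this way is at most $8\mu$. The free squares left at the end have area at most $4(1-R^{-8/9}/2)^R\le\mu$. Extensions belonging to different blocks are disjoint, and all half-widths are at least $e^{-R^5}$. This proves (1)–(4). ∎

## 5 A single beam

**Lemma 5.1** *Fix a frame and put $\tilde s=s-a\eta-b$ with $|a|\le1$. Let*

$$0<\nu\le\tfrac12,\qquad \tfrac\nu2\le\tilde\nu\le1,\qquad 0<r\le\beta,\qquad N\ge1,\qquad N\beta\le\lambda r^2\le4N\beta .$$

*There is a smooth real function $Y$ on $\mathbb R^3$, depending smoothly on a phase $h\in[0,1]$, with $\int_0^1Y\,dh=0$ and the following properties.*

1. *If $|\xi|\le(1-\nu)\beta$, $\ \lambda\eta+h\notin\mathcal T_\nu$ and $\tilde s/r\notin\mathcal T_{\tilde\nu}$, then*
$$Y=q_{r,\tilde\nu}(\tilde s)-\xi\lambda^{-1}\Theta_\nu(\lambda\eta+h).$$
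2. *$|\partial_\xi^i\partial_\eta^k\partial_s^lY|\le C\nu^{-10}\beta^{-i}\lambda^kr^{2-l}$ for $i+k+l\le2$.*
3. *$|\Box Y|\le C\nu^{-10}\big(N^{-1}\mathbf 1_{\{|\xi|<\beta\}}+r/\beta\big)$.*

*Proof* We use the variables $X=\xi/(\lambda r^2)$, $V=\lambda\eta+h$, $S=\tilde s/r$ and the operator $\mathcal L=\partial_X\partial_V-\partial_S^2$. The real function

$$Z(X,V,S)=\sum_{k,l\ne0}\hat\theta_\nu(k)\,\hat q_{\tilde\nu}(l)\,e^{2\pi i(kV+lS+l^2X/k)}$$

satisfies $\mathcal LZ=0$. By (2.2), its derivatives of order at most two in each variable are bounded by $C\nu^{-8}$ on all of $\mathbb R^3$. Its first order Taylor polynomial in $X$ is

$$Z_1=\theta_\nu(V)\,q_{\tilde\nu}(S)-X\,\Theta_\nu(V)\,\theta_{\tilde\nu}(S).$$

It obeys the same bounds for $|X|\le1$, and $\mathcal LZ_1=X\Theta_\nu\theta_{\tilde\nu}''$.

Choose a smooth $\chi_0(\xi)\in[0,1]$, supported in $|\xi|<\beta$ and equal to one for $|\xi|\le(1-\nu)\beta$, with $|\chi_0^{(i)}|\le C(\nu\beta)^{-i}$ for $i\le 2$. Put

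$$H=Z+\chi_0\,(Z_1-Z),\qquad Y=r^2H.$$

The mean value property and (1) are immediate. Since $\lambda r^2\ge\beta$ and $\lambda\ge1/r$, the chain rule gives (2). Further,

$$\Box Y=\mathcal LH-a\,\partial_\xi\partial_sY,\qquad \mathcal LH=\chi_0\,\mathcal LZ_1+(\partial_X\chi_0)\,\partial_V(Z_1-Z).$$

On the support of $\chi_0$ we have $|X|\le1/N$, $\ |\partial_X\chi_0|\le CN/\nu$ and $|\partial_V(Z_1-Z)|\le C\nu^{-8}X^2$. Together with (2) this proves (3). ∎

The second term in (1) does not depend on $r$, $\tilde\nu$ or $\tilde s$. It will cancel in the difference of two beams.

## 6 The correction scheme

Let $K=(-1,1)^3$ and let $j_0$ be large. With $\kappa=6\cdot4^{501}$ we put

$$R_j=j^\kappa,\qquad L_j=R_j^{500},\qquad \nu_j=R_j^{-9},\qquad r_j=2^{-jR_j^8}.$$

Thus $R_j$ and $L_j$ are the parameters of Proposition 4.1 for $\mu=j^{-2}$. For large $j$,

$$\nu_{j+1}\ge\nu_j/2,\qquad r_{j-1}/r_j\ge2^{R_j^8},\qquad r_{j-1}/r_{j+1}\le2^{CR_j^8}. \tag{6.1}$$

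A *box* is a set $B=\{|\xi|<\beta,\ |\eta|<\gamma,\ |s|<\rho\}$ together with its frame $(\xi,\eta,s)$. We write $s_B$ for its last coordinate. The set $B^L$ is obtained by replacing $\beta$ with $L\beta$.

Starting from $\mathcal B_{j_0-1}=\{K\}$, we define families $\mathcal B_j$ of disjoint boxes. Let $B\in\mathcal B_{j-1}$. Fill its $(\eta,s)$-rectangle with a maximal grid of squares of side $r_{j-1}$. Put into each square a scaled copy of the tiling of Proposition 4.1 with $\mu=j^{-2}$, where $(\eta,s)$ plays the role of $(\tau,\sigma)$.

For each resulting cell $P$, translate $(\eta,s)$ to the centre of $P$ and apply (2.1) with $a=a_P$. In the new frame set

$$B_P=\{|\xi'|<\beta_P,\ \ |\eta'|<\beta-r_{j-1},\ \ |s'|<\rho_P\}.$$

These boxes form $\mathcal B_j$. Note that the two characteristic directions exchange their roles in each generation. Since $|\eta'-\xi|\le r_{j-1}$ over the square containing $P$,

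$$B_P\subset(-\beta,\beta)\times P,\qquad B_P^{L_j}\setminus B_P\subset(-\beta,\beta)\times(P^{L_j}\setminus P)\subset B .$$

From Proposition 4.1 and (6.1) we obtain the following for $j\ge j_0$.

* **(B1)** All half-sides of a box in $\mathcal B_j$ are at least $e^{R_j^7}r_j$, and its half-length satisfies $\beta\le r_{j-1}$. The linear part of its frame has norm at most $C^j$.
* **(B2)** The set
$$\mathcal H_j=\Big(\bigcup\mathcal B_{j-1}\setminus\bigcup\mathcal B_j\Big)\cup\bigcup_{B\in\mathcal B_j}(B^{L_j}\setminus B)$$
has measure at most $Cj^{-2}$.
* **(B3)** The sets $B^{L_j}$, $B\in\mathcal B_j$, lie in $K$. They and the inherited functions $\chi_B(\xi)$ satisfy (3) and (4) of Proposition 4.1.

The next lemma describes one step of the scheme. For a cell $P$ in the $(\eta,s)$-plane with centre $(\eta_P,\sigma_P)$ we write $s_P=s-\sigma_P-a_P(\eta-\eta_P)$.

**Lemma 6.1** *Let $j\ge j_0$, $R=R_j$, and let $r_{j+1}\le r'\le r\le r_j$ with $r\le2r'$. Let $\nu',\nu''\in[\nu_j/2,1]$. For each $B\in\mathcal B_j$ let finitely many disjoint cells $P$ in its $(\eta,s)$-rectangle be given, with $|a_P|\le1$ and $\beta_P,\rho_P\ge e^{R^7}r$. Then there is $U\in C_c^\infty(K)$ such that*

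$$U=\sum_{B}\sum_P\mathbf 1_{(-\beta_B,\beta_B)\times P}\ \big(q_{r,\nu'}(s_B)-q_{r',\nu''}(s_P)\big) \tag{6.2}$$

*outside $\mathcal H_j$ and a further set of measure at most $C(\nu'+\nu'')$, and*

$$\|\Box U\|_{L^\infty}\le CR^{-10},\qquad \|U\|_{L^\infty}\le e^{CR^8}r^2,\qquad \|U\|_{C^2}\le e^{CR^8}. \tag{6.3}$$

*Proof* Put $\nu=\nu_j$, $L=L_j$ and $N=R^{100}$. For a pair $(B,P)$ we work in the frame of $B$, with $\beta=\beta_B$ and $\lambda=N\beta/r'^2$. Let $Y$ be the beam of Lemma 5.1 for $(r,\nu',s_B)$ minus the beam for $(r',\nu'',s_P)$. Both are taken with the same $\lambda$, $\nu$ and phase $h_{B,P}$.

Let $\psi(\eta,s)\in[0,1]$ be smooth, supported in $P$ and equal to one on the concentric cell reduced by the factor $1-\nu$. We can arrange that its derivatives of order $i\le2$ are bounded by $C(\nu e^{R^7}r)^{-i}$. We define

$$U=\sum_{B,P}\chi_B(\xi)\,\psi(\eta,s)\,Y .$$

Outside $\mathcal H_j$, a summand can be nonzero only in $(-\beta,\beta)\times P$, where $\chi_B=1$. These sets are disjoint. By Lemma 5.1(1), the summand equals the corresponding term of (6.2) there, except on margins and teeth. For every choice of the phases, these fill a fraction at most $C(\nu'+\nu'')$ of the set. This proves (6.2).

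By (B1) and (6.1) we have $1\le\lambda r\le e^{CR^8}$. At most $e^{R^4}$ summands overlap at any point. Hence Lemma 5.1(2) gives the last two bounds in (6.3).

It remains to estimate

$$\Box(\chi_B\psi Y)=\chi_B'\psi\,Y_\eta+\chi_B\psi\,\Box Y+\big[\chi_B'\psi_\eta Y+\chi_B(\psi_\eta Y_\xi-2\psi_sY_s-\psi_{ss}Y)\big].$$

The bracket is bounded by $C\nu^{-12}e^{-R^7}$, and so is the contribution of $r/\beta$ in Lemma 5.1(3). After multiplication by the overlap $e^{R^4}$ these terms are smaller than $R^{-10}$. The other contribution in Lemma 5.1(3) is $C\nu^{-10}/N=CR^{-10}$, and it occurs on disjoint sets.

We are left with the absorbing force $F=\sum\chi_B'\psi\,Y_\eta$. Choose the phases independently and uniformly in $[0,1]$. At a fixed point, (B3) shows that $F$ is a sum of at most $LR^4$ independent variables of mean zero. Each is bounded by

$$b=\frac{C}{L\beta}\,\nu^{-10}\lambda r^2\le CR^{-310}.$$

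By (2.3) with $x=R^5$, we have $|F|\le CR^{-53}$ at this point, except with probability $2e^{-R^{10}/2}$.

For all phases, $F$ has Lipschitz constant at most $e^{CR^8}/r\le r^{-2}$. An $r^3$-net of $K$ has at most $Cr^{-9}\le e^{R^9}$ points. Thus some choice of the phases gives the bound at all points of the net, and then $\|F\|_{L^\infty}\le CR^{-53}+r$. ∎

After this preparation we can carry out the iteration.

**Proposition 6.1** *For $0<\varepsilon<1$ there are functions $g(\eta,s)$ in $C^\infty(\mathbb R^2)$ and $W\in C^{2-}(\mathbb R^3)$, both 2-periodic in each variable, such that $\Box W$ is continuous and*

$$|\Box W|\le\varepsilon,\qquad|g_{ss}|\le C/\varepsilon .$$

*Outside a subset of $K$ of measure at most $C\varepsilon$ and its periodic translates,*

$$W=g\qquad\text{and}\qquad g_{ss}=-1 .$$

*Proof* Choose $j_0$ so large that $j_0^{-1}\le\varepsilon$. Put

$$G_j=\sum_{B\in\mathcal B_j}\mathbf 1_B\,q_{r_j,\nu_j}(s_B),$$

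except that in $G_{j_0}$ the parameter $\nu_{j_0}$ is replaced by $\varepsilon$. We pass from $G_j$ to $G_{j+1}$ in two stages.

First we apply Lemma 6.1 repeatedly with $r'=r/2$, taking for $P$ the whole rectangle of $B$, until the scale $r_{j+1}$ is reached. In the first of these steps the second parameter of $q$ is changed to $\nu_{j+1}$, and it is kept afterwards. By (6.1) there are at most $CR_j^8$ steps.

Then we apply the lemma once with $r=r'=r_{j+1}$ and with the cells which define $\mathcal B_{j+1}$. The size conditions of the lemma follow in all steps from (B1).

Let $W_j$ be the sum of the functions $U$ obtained in these steps. The right-hand sides of (6.2) telescope. Hence

$$W_j=G_j-G_{j+1}$$

outside $\mathcal H_j\cup\mathcal H_{j+1}$ and a set of measure at most $CR_j^8\nu_j=C/R_j$. For $j=j_0$ a further set of measure $C\varepsilon$ is excluded. By (6.3) and interpolation between $C^0$ and $C^2$,

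$$\|\Box W_j\|_{L^\infty}\le CR_j^{-2},\qquad \|W_j\|_{C^{1,\vartheta}}\le e^{CR_j^8}\,2^{-(1-\vartheta)jR_j^8}.$$

Therefore $W=\sum_{j\ge j_0}W_j$ converges in $C^{1,\vartheta}$ for every $\vartheta<1$. The series for $\Box W$ converges uniformly, and $|\Box W|\le\varepsilon$ if $j_0$ is large. As $W_j\in C_c^\infty(K)$, the same holds for the periodic extension. Since $G_j\to0$ uniformly, (B2) gives $W=G_{j_0}$ outside a subset of $K$ of measure at most $C\varepsilon$.

Finally let $g$ be the periodic extension of $\sum_P\psi_P\,q_{r_{j_0},\varepsilon}(s_P)$. Here $P$ runs through the cells defining $\mathcal B_{j_0}$, and the cutoffs $\psi_P$ are chosen as in Lemma 6.1 with $j=j_0$ and $r=r_{j_0}$. Then $|g_{ss}|\le C/\varepsilon$. Moreover $g=G_{j_0}$ and $g_{ss}=-1$ outside a subset of $K$ of measure at most $C\varepsilon$. ∎

## 7 Proofs of the main results

*Proof of Theorem 3.1* Multiplying $z$ by a cutoff changes it only on a small set, so we may assume that $z$ has compact support in $Q$. We extend $z$ to be odd and 2-periodic in each $x_i$.

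It suffices to find $y\in C^{2-}$ which is 2-periodic in $x$, is smooth near $t=0$, has small continuous $\Box y$, and equals $z$ outside a small part of a period. The part of $y$ which is odd in every $x_i$ has the same properties and vanishes on $\Sigma$.

**Step 1: reduction to plane waves.** Consider the functions

$$\cos(\pi s+c_0),\qquad s=m\cdot(x-t\omega), \tag{7.1}$$

where $c_0\in\mathbb R$, $m\in\mathbb Z^d\setminus\{0\}$, and $\omega$ is a rational unit vector not parallel to $m$. Since $d\ge2$, the numbers $m\cdot\omega$ are dense in $(-|m|,|m|)$. The corresponding exponentials in $t$ span a dense subspace of $C^2[0,T]$, because a functional annihilating them has an entire Fourier transform which vanishes on an interval.

As $z$ has spatial mean zero, it is a finite linear combination of functions (7.1) plus a remainder which is small in $C^2$ and smooth near $t=0$. The remainder can be added to $y$ unchanged. By linearity we may therefore assume that $z$ is given by (7.1).

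**Step 2: coordinates.** Let $\langle\cdot,\cdot\rangle$ be the Lorentz product of linear functions associated with $\Box$, and put $\eta=t-\omega\cdot x$. Then

$$\langle\eta,\eta\rangle=\langle\eta,s\rangle=0,\qquad \langle s,s\rangle=-k,\qquad k=|m|^2-(m\cdot\omega)^2>0.$$

Put $\ell=t+k^{-1}\langle t,s\rangle s$ and $\xi=\frac k2\big(\ell-\frac12\langle\ell,\ell\rangle\eta\big)$. Then $\langle\xi,\xi\rangle=\langle\xi,s\rangle=0$ and $\langle\xi,\eta\rangle=k/2$. So $\xi,\eta,s$ are independent linear functions with rational coefficients, and on functions of them

$$\Box=k\,(\partial_\xi\partial_\eta-\partial_s^2).$$

**Step 3: construction.** For small $\delta>0$ take $g,W$ from Proposition 6.1 with $\delta$ in place of $\varepsilon$. Let $n$ and $\lambda$ be large multiples of a common denominator of the coefficients of $\xi,\eta,s$. Put

$$g_n=n^{-2}g(n\eta,ns),\qquad W_n=n^{-2}W(n\xi,n\eta,ns),$$

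$$\Psi=z-\pi^2z\,g_n,\qquad F=-\pi^2z\,\big(1+g_{ss}(n\eta,ns)\big).$$

Since $z_{ss}=-\pi^2z$, we have $\Psi_{ss}=F+O(1/n)$ for fixed $\delta$. Let $\zeta(t)\in[0,1]$ be smooth, zero near $t=0$ and one for $t\ge\delta$. Define

$$y=\Psi\,\theta_\delta(\lambda\eta)+\frac{kt}{2\lambda}\,F\,\Theta_\delta(\lambda\eta)+\pi^2\zeta z\,W_n .$$

This function belongs to $C^{2-}$, is 2-periodic in $x$, and is smooth near $t=0$. The function $\Box y$ is continuous, and

$$\Box y=k(F-\Psi_{ss})\,\theta_\delta(\lambda\eta)+\pi^2\zeta z\,\Box W_n+O(1/n)+O_n(1/\lambda).$$

Choosing first $n$ and then $\lambda$ large gives $|\Box y|\le(k\pi^2+1)\delta$.

We have $y=z$ wherever $t\ge\delta$, $\ \lambda\eta\notin\mathcal T_\delta$, $\ F=0$ and $W_n=g_n$. By (2.4), for large $n$ and $\lambda$ this excludes a set of measure $O(\delta)$ in each period. Taking $\delta$ small proves the first assertion.

**Step 4: starting from rest.** The free wave $\bar y$ with the smooth, odd, periodic initial state $y_0$ is bounded in $C^1$ for all times, since its Sobolev energies are conserved. Let $\chi$ be smooth, zero near $-1$ and one near $0$. On $[-T_0,0]$ the state $\chi(t/T_0)\bar y$ leads from rest to $y_0$, and its control is $O(1/T_0)$. ∎

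*Proof of Theorem 3.2* It suffices to treat $\varepsilon\le1/6$ and to obtain an exceptional set of measure $C\varepsilon|Q|$. After a cutoff we may assume that $f\in C_c(Q')$ for an open set $Q'\Subset Q$, and $f\ne0$.

Choose $A\in C_c^\infty(Q')$ with $|A|\le\|f\|_{L^\infty}$ and $|A-f|\le\varepsilon\|f\|_{L^\infty}$. With $g,W$ from Proposition 6.1 and the coordinates of Section 2, put

$$w_0=n^{-2}A\,\big(g(n\eta,ns)-W(n\xi,n\eta,ns)\big).$$

As $n\to\infty$, $w_0$ tends to zero in every $C^{1,\vartheta}$, and

$$\Box w_0=-A\,(g_{ss}+\Box W)(n\xi,n\eta,ns)+O(1/n).$$

For large $n$ we thus have $|\Box w_0|\le C\varepsilon^{-1}\|f\|_{L^\infty}$. By (2.4), outside a set of measure $C\varepsilon|Q|$,

$$w_0=0,\qquad|f-\Box w_0|\le3\varepsilon\|f\|_{L^\infty}.$$

Let $f_1\in C_c(Q')$ be the truncation of $f-\Box w_0$ at the levels $\pm3\varepsilon\|f\|_{L^\infty}$. Repeat the construction for $f_1$ with $\varepsilon/2$, and so on, stopping if some $f_i$ vanishes. With $\varepsilon_i=2^{-i}\varepsilon$ this gives $w_i$ and $f_i$ satisfying

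$$\|f_{i+1}\|_{L^\infty}\le3\varepsilon_i\|f_i\|_{L^\infty},\qquad \|\Box w_i\|_{L^\infty}\le C\varepsilon_i^{-1}\|f_i\|_{L^\infty}.$$

Outside a set of measure $C\varepsilon_i|Q|$ we have $w_i=0$ and $\Box w_i=f_i-f_{i+1}$. We may also require that the norm of $w_i$ in $C^{1,1-1/(i+2)}$ is at most $\varepsilon_i/2$. Then $w=\sum_iw_i$ has all the asserted properties. ∎

*Proof of Corollary 3.1* Take $w$ from Theorem 3.2 with $f=1$, such that the compact set $E=\{w=0,\ \Box w=1\}$ satisfies $|Q\setminus E|\le\varepsilon$.

Cover almost all of $Q\setminus E$ by countably many disjoint closed balls contained in it. On each ball take a standard bump function, analytic in the interior. Its d'Alembertian does not vanish identically, so it is nonzero a.e. in the ball. A sum with rapidly decreasing coefficients gives a smooth function $\psi$ with $\psi=\Box\psi=0$ on $E$ and $\Box\psi\ne0$ a.e. on $Q\setminus E$.

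For all but countably many $\sigma\in\mathbb R$, the function $p=w+\sigma\psi$ satisfies $\Box p\ne0$ a.e. in $Q$. Fix such a $\sigma$ and put

$$c=\alpha^{-1}\|p\|_{L^1(Q)}>0,\qquad u^*=\begin{cases}c\operatorname{sgn}p&\text{where }p\ne0,\\ c\phi&\text{where }p=0.\end{cases}$$

Let $y^*$ be the corresponding state and $z=y^*+\Box p$. Then $p$ is the adjoint state.

Approximating $p$ and $\Box p$ uniformly by means of test functions gives $\int_Qy\,\Box p=\int_Qu\,p$ for every control $u$ with state $y$. Moreover $\int_Q pu\le\alpha c\|u\|_{L^\infty}$ and $\int_Q pu^*=\alpha c^2$. Hence the cost of $u$ exceeds that of $u^*$ by

$$\tfrac12\|y-y^*\|_{L^2}^2-\int_Qp\,(u-u^*)+\tfrac\alpha2\big(\|u\|_{L^\infty}^2-c^2\big)\ \ge\ \tfrac12\|y-y^*\|_{L^2}^2+\tfrac\alpha2\big(\|u\|_{L^\infty}-c\big)^2 .$$

So $u^*$ is the unique solution of $(P_1)$, and it equals $c\phi$ on $E$. ∎

## 8 Appendix

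### 8.1 Proof of Lemma 4.1

We use a two-sided variant of the binary description of Perron trees, cf. Keich [10].

Fix one of the $R$ parts and put $M=2R\Lambda$. After an affine change of variables preserving vertical lines, this part is $0<\tau<1$ and $P^\infty=\{|\sigma|<2M\}$. Then $|\tau|\le R$ on $P$ and $|\tau|\le R\Lambda$ on $P^\Lambda$. Set

$$m=R^3,\qquad b_i=1-\frac im\Big(1-\frac{\mu^2}2\Big),\qquad c_i(\tau)=\mu(1-\tau)+b_i\tau,\qquad \varrho=2^{-m}\frac{\mu^2}{2}.$$

For $\delta\in\{0,1\}^m$ and integers $-M\le n<M$ consider the strips

$$0<\sigma-n-\sigma_\delta(\tau)<\varrho,\qquad \sigma_\delta(\tau)=\sum_{i=1}^m\delta_i2^{-i}c_i(\tau).$$

The cells of the lemma are their portions over $0<\tau<1$.

For $0\le\tau\le1$ we have $1\ge c_1\ge\dots\ge c_m\ge\mu^2/2$, and so $0\le\sigma_\delta\le1-2^{-m}$. If $\delta$ and $\delta'$ first differ at the index $i$, then

$$|\sigma_\delta-\sigma_{\delta'}|\ge2^{-i}c_i-\sum_{l>i}2^{-l}c_l\ge2^{-m}c_i\ge\varrho.$$

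Thus the cells are disjoint. Their area is $\mu^2/2$ for each $n$, which gives (1). Since $|c_i(\tau)|\le1+|\tau|$, we have $|\sigma_\delta|+\varrho\le1+R\Lambda\le M$ for $|\tau|\le R\Lambda$. This gives (2).

To prove (3), fix $n$. Over $(-2\mu,0]\cup[1,1+2\mu)$ the strips have total area at most $4\mu\cdot\mu^2/2$.

Now let $\tau\le-2\mu$ or $\tau\ge1+2\mu$, with $|\tau|\le R$. Then $c_i(\tau)=\tau(b_i-b)$, where $b=\mu(1-1/\tau)\in[\mu^2,1]$. Choose $i_0$ with $b_{i_0}\ge b>b_{i_0+1}$. Then

$$m-i_0\ge m\mu^2/2,\qquad |c_i(\tau)|\le R\,(i-i_0)/m\quad\text{for }i>i_0 .$$

The digits after $i_0$ therefore change $\sigma_\delta(\tau)$ by at most $2R\,2^{-i_0}/m$. So the union of the cross sections of the strips has length at most

$$2^{i_0}\Big(\frac{4R\,2^{-i_0}}m+\varrho\Big)\le\frac4{R^2}+2^{-m\mu^2/2}\le\frac5{R^2}.$$

The $\tau$-interval of $P$ has length $R$, so this range contributes an area of at most $5/R\le10\mu\cdot\mu^2/2$. Adding the two contributions and summing over $n$ and over the $R$ parts proves (3). ∎
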